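# A Short Regret Proof for Thompson Sampling with Additivity and Quadrature Fourier Features

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the regret bound of Mutný and Krause for Thompson sampling with Quadrature Fourier Features (QFF) and additive squared exponential kernels. The central step is deterministic: each round is compared with an optimistic round that occurred no later, and no optimistic round is used more than ten times. This replaces saturated arms, the conditional expected regret and the Azuma–Hoeffding inequality. The kernel approximation enters the confidence bound through one quadratic form, so the exact posterior is never needed. The original statement requires two qualifications. The sampling variance must be inflated, as the original proof implicitly assumes, and the linear dependence on the number of components is asymptotic in the horizon. We give a counterexample for each.

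## 1 Introduction

Bayesian optimization (BO) searches for the maximum of an unknown function $g$ from noisy evaluations, guided by a Gaussian process (GP) model. In high dimension, a common assumption is that $g$ is a sum of $G$ components, each depending on at most $\bar d$ of the $d$ variables. Mutný and Krause [13] approximate every component kernel by QFF and run Thompson sampling on the resulting linear model. Their main theorem [13, Theorem 3] asserts that, with probability $1-\delta$, the cumulative regret after $T$ rounds satisfies

$$R_T=\mathcal O\Big(G(\log T)^{\bar d+1}\sqrt T\,\log(T/\delta)^{3/2}\Big).\tag{1}$$

Their argument first compares the approximate posterior mean and variance with the exact ones. It then carries both errors through the saturated-arm analysis of [4], and imports confidence and information gain bounds for the exact kernel.

We work with the linear model directly and prove

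$$R_T=\mathcal O\Big(G(\log T)^{\bar d+1}\sqrt{T\,L\,(d+L)}\Big),\qquad L=\log(4T/\delta).\tag{2}$$

In any fixed dimension, this is (1) with the exponent $3/2$ improved to $1$. As soon as $L\ge\sqrt d$, it gives (1) with a constant independent of both $G$ and $d$.

The sampling scale needs a comment. The pseudocode in [13] has no confidence-dependent inflation, whereas the proof of [13, Lemma 14] treats the standard deviation of the sample as multiplied by a confidence width. We analyze the inflated sampler. For the uninflated one, (1) is false (Proposition 1).

**Previous Works** Most frequentist analyses of Thompson sampling bound the conditional expected regret of a round and then apply martingale concentration. The first step uses either saturated arms [3, 4] or an independent sample conditioned on optimism [2]; see [11] for a general formulation. Takemori and Sato [14] handle feature approximation by a reduction to misspecified linear bandits. Recent work obtains a UCB-style proof [12], or a better dependence on dimension [8], by changing the algorithm.

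The argument closest to ours is that of Gangrade and Saligrama [7] for constrained linear bandits, and the idea of looking back to an earlier good round is already there. They use the *most recent* good round. This costs a logarithmic factor, which they remove by a further analysis of the waiting times. We instead match round $t$ with roughly the $(t/10)$-th optimistic round, so no such factor arises. Wang et al. [17] count optimistic rounds and use chaining to bound the simple regret of noiseless GP Thompson sampling.

Our supporting estimates adapt known techniques: the method of mixtures and the determinant potential [1], the power function of kernel interpolation [18], and low-rank bounds on the information gain [16]. We prove each in the form we need. Failures of uninflated Thompson sampling in other models appear in [6, 9, 15].

**Contributions**

- We reduce the regret analysis to two chains of inequalities and a ten-to-one matching of rounds.
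- We bound the error of the QFF posterior mean directly by the QFF posterior width, without perturbing any matrix inverse.
- The proof allows overlapping groups, approximate maximization over the continuous domain, and arbitrarily many features above the required minimum. It uses no result from the bandit literature as a black box.
- We give two counterexamples that delimit the theorem. The proof of (2) does not depend on them.

## 2 Generalized Additive Kernels

**The model** Let $D=[0,1]^d$. Let $A_1,\dots,A_G\subseteq[d]$ be possibly overlapping groups of sizes $d_j\le\bar d$. We consider

$$k=\frac{\kappa^2}{G}\sum_{j=1}^G k_j,\qquad k_j(x,y)=\exp\Big(-\sum_{i\in A_j}\frac{(x_i-y_i)^2}{2\gamma_{ji}^2}\Big),\qquad 1\le\kappa^2\le G.$$

This covers both the plain sum ($\kappa^2=G$) and the normalization $k(x,x)=1$. Put $\gamma=\min\gamma_{ji}$. The objective lies in the reproducing kernel Hilbert space of $k$ with $\|g\|_k\le B$. In particular, $|g|\le B\sqrt G$.

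**Observations** Querying $x_t$ returns $y_t=g(x_t)+e_t$, with independent noise $e_t\sim\mathcal N(0,\rho^2)$. We fix a maximizer $x^*$ of $g$, a horizon $T\ge3$ and $\delta\in(0,1)$. Constants in $\mathcal O(\cdot)$ depend only on $B,\rho,\gamma$ and $\bar d$, unless stated otherwise.

## 3 Quadrature Fourier Features

**The features** Let $Q_n$ be the $n$-point Gauss–Hermite rule for $\mathcal N(0,1)$, regarded as a probability distribution (Appendix A). For group $j$, consider the random frequency $(z_i/\gamma_{ji})_{i\in A_j}$ with independent $z_i\sim Q_{n_j}$. Each of its atoms $\omega$, of mass $q$, contributes the two features

$$\sqrt q\cos(\omega^\top x_{A_j}),\qquad \sqrt q\sin(\omega^\top x_{A_j}).$$

They form a unit vector $\Phi^{(j)}(x)$ with $m_j=2n_j^{d_j}$ entries. Set

$$\Phi=\frac{\kappa}{\sqrt G}\big(\Phi^{(1)},\dots,\Phi^{(G)}\big),\qquad \tilde k(x,y)=\Phi(x)^\top\Phi(y).$$

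**Approximation error** The first bound below is [13, Theorem 1] without its factor $2^{d_j-1}\sqrt\pi$.

**Theorem 1** (QFF error). *For all $x,y\in D$,*

$$\big|k_j(x,y)-\Phi^{(j)}(x)^\top\Phi^{(j)}(y)\big|\le\frac{d_j\,n_j!}{(2n_j)!\,\gamma^{2n_j}},\qquad \|\Phi^{(j)}(x)-\Phi^{(j)}(y)\|\le\frac{\sqrt{\bar d}}{\gamma}\|x-y\|_\infty .$$

From now on we assume $n_j\ge\frac12\log T$ for every $j$. This follows from the hypothesis $m_j\ge2(\log_{16/e}T^3)^{d_j}$ of [13], even under the count $m_j=(2n_j)^{d_j}$ printed there. Theorem 1 then gives

$$\sup_{D\times D}|k-\tilde k|\le\epsilon:=\frac{C_0G}{T^2},\qquad C_0=\bar d\,\sup_{n\ge1}\frac{e^{4n}\,n!}{(2n)!\,\gamma^{2n}}<\infty.\tag{3}$$

## 4 The Algorithm

**The posterior** Before round $t$, define

$$\Sigma_t=\rho^2I+\sum_{s<t}\Phi(x_s)\Phi(x_s)^\top,\qquad \nu_t=\Sigma_t^{-1}\sum_{s<t}y_s\Phi(x_s),$$

$$\mu_t(x)=\nu_t^\top\Phi(x),\qquad \sigma_t(x)=\|\Sigma_t^{-1/2}\Phi(x)\|.$$

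---

**Algorithm 1** Thompson sampling with QFF at scale $v$

For $t=1,\dots,T$:

1. Draw a fresh $\xi_t\sim\mathcal N(0,I)$. Put $\theta_t=\nu_t+v\Sigma_t^{-1/2}\xi_t$ and $f_t=\theta_t^\top\Phi$.
2. Choose, by any measurable rule, $x_t\in D$ with $f_t(x_t)\ge\max_Df_t-\alpha_t$, where $\alpha_t=1/\sqrt t$.
3. Observe $y_t$.

---

**The scale** With $L=\log(4T/\delta)$ and $H=\sqrt{\rho^2+T}$, let

$$\Gamma=2G\big\lceil\tfrac12\log T\big\rceil^{\bar d}\log\Big(1+\frac{GT}{\rho^2}\Big)+\frac{2\epsilon T^2}{\rho^2},\qquad \beta=B\big(\rho+2H\sqrt\epsilon\big)+\rho\sqrt{\Gamma+2L}.\tag{4}$$

We take $v=\beta$, which plays the role of the width $B_t^{1/2}$ in [13, Definition 9 and Lemma 14]. The pseudocode of [13] corresponds to $v=1$. At every scale, step 2 splits into $G$ problems of dimension at most $\bar d$ when the groups are disjoint.

## 5 Regret Bounds

Write $r_t=g(x^*)-g(x_t)$ and $R_T=\sum_{t\le T}r_t$.

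**Theorem 2** (Regret). *Let $\|g\|_k\le B$ and $n_j\ge\frac12\log T$ for all $j$. With probability at least $1-\delta$, Algorithm 1 with $v=\beta$ satisfies*

$$R_T=\mathcal O\Big(G(\log T)^{\bar d+1}\sqrt{T\,L\,(d+L)}\Big).$$

*In particular, (1) holds with a constant independent of $G$ and $d$ whenever $L\ge\sqrt d$. It holds for all $T$ and $\delta$ if the constant may depend on $d$.*

The idea is as follows. If the sample in round $\tau$ overestimates $g(x^*)$, then $x_\tau$ is optimal up to its own confidence width. That width can only shrink, and $x_\tau$ remains available. Every later query is therefore nearly as good as $x_\tau$. Since about a tenth of the rounds or more are optimistic, the total regret is at most a constant times the sum of the widths at the queried points. Appendix B contains the full proof.

**Limits of the statement** The next two results explain the qualifications in Theorem 2. Both take $\gamma_{ji}=\rho=B=1$, $n_j=\lceil2\log T\rceil$ and exact maximization, which meet the hypotheses of [13].

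**Proposition 1** (Inflation is needed). *Let $d=G=1$, $g(x)=e^{-x^2/2}$ and $v=1$. There is an absolute constant $C$ such that $\mathrm P\big(R_T\ge(T-1)/3\big)\ge T^{-C}$.*

Taking $\delta=T^{-C}/3$ contradicts (1) for the uninflated sampler.

**Proposition 2** (Dependence on $G$). *Let $d=G$, $A_j=\{j\}$, $T=G^4$, $\delta=1/T$ and $v=\beta$. For all large $G$ there is a $g$ with $\|g\|_k\le1$ such that, with probability greater than $\delta$,*

$$R_T\ge c_0\,G^{3/2}\sqrt T\,(\log T)^{-5},$$

*where $c_0>0$ is absolute.*

Thus, when $G$ grows polynomially with $T$, the factor $\sqrt d$ in (2) belongs to the algorithm, up to logarithms. It also appears in the exact-kernel bound of [4].

## 6 Conclusion

The regret bound for Thompson sampling with QFF follows from a quadrature estimate, a determinant bound, three elementary tail bounds and a matching of rounds. We leave two questions open. One is whether $v=1$ attains the rate (1) in $T$ when the constant may depend arbitrarily on $\delta$. The other is whether some scale smaller than $\beta$ gives (1) uniformly over all $G$, $T$ and $\delta$.

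---

# Supplementary Material

## A Third-party Results

**Fact 1** (Gauss–Hermite rule [10]). *There is a symmetric probability distribution $Q_n$ on the zeros of the probabilists' Hermite polynomial $\mathrm{He}_n$ with the following property. For $z\sim Q_n$, $Z\sim\mathcal N(0,1)$ and every real $F$ with a bounded continuous derivative of order $2n$,*

$$|\mathbb EF(Z)-\mathbb EF(z)|\le\frac{n!}{(2n)!}\sup|F^{(2n)}|.$$

In particular, the moments of $z$ and $Z$ agree up to order $2n-1$. Since $Q_1$ is the point mass at $0$, we always have $\mathbb Ez^2\le1$.

The second fact is used only for Proposition 2.

**Fact 2** (Markov-type inequality [5, Theorem 9.1]). *There is an absolute constant $C$ such that every $F(x)=\sum_{l=1}^na_le^{\mathrm i\lambda_lx}$ with distinct real $\lambda_l$ satisfies*

$$\max_{[0,1]}|F'|\le C\Big(n^5+\sum_l\lambda_l^2\Big)^{1/2}\max_{[0,1]}|F|.$$

## B Proofs of the Theorems

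### B.1 Quadrature Fourier Features

*Proof of Theorem 1.* Put $s_i=(x_i-y_i)/\gamma_{ji}$ for $i\in A_j$. By independence and symmetry,

$$\Phi^{(j)}(x)^\top\Phi^{(j)}(y)=\mathbb E\cos\Big(\sum_is_iz_i\Big)=\prod_i\mathbb E\cos(s_iz_i),\qquad k_j(x,y)=\prod_i\mathbb E\cos(s_iZ).$$

All factors lie in $[-1,1]$. By Fact 1, corresponding factors differ by at most $n_j!/((2n_j)!\gamma^{2n_j})$. Replacing them one at a time proves the first claim. For the second,

$$\|\Phi^{(j)}(x)-\Phi^{(j)}(y)\|^2=2-2\,\mathbb E\cos\Big(\sum_is_iz_i\Big)\le\mathbb E\Big(\sum_is_iz_i\Big)^2\le\sum_is_i^2.\qquad\square$$

### B.2 Posterior width and mean

The matrices $\Sigma_t$ increase and satisfy $\rho^2I\preceq\Sigma_t\preceq\kappa^2H^2I$. Since $\|\Phi(x)\|=\kappa$,

$$\sigma_\tau(x)\ge\sigma_t(x)\ge1/H\qquad(\tau\le t\le T).\tag{5}$$

**Lemma 1** (Information gain). *For every sequence of queries,*

$$\sum_{t\le T}\log\big(1+\sigma_t(x_t)^2\big)=\log\det(\Sigma_{T+1}/\rho^2)\le\Gamma.$$

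*Proof.* The identity follows from $\det\Sigma_{t+1}=(1+\sigma_t(x_t)^2)\det\Sigma_t$. The determinant in the statement equals $\det(I+\tilde K/\rho^2)$, where $\tilde K$ is the Gram matrix of $\tilde k$ at the queries.

Let $K_0$ be the Gram matrix obtained with the smallest allowed rule, $n_j=\lceil\frac12\log T\rceil$. By (3), the entries of $\tilde K-K_0$ are at most $2\epsilon$ in absolute value. Hence

$$I+\tilde K/\rho^2\preceq(1+2\epsilon T/\rho^2)(I+K_0/\rho^2).$$

The matrix $K_0$ has rank at most $2G\lceil\frac12\log T\rceil^{\bar d}$ and trace at most $GT$. Taking log-determinants gives the bound. $\square$

**Lemma 2** (Confidence bound). *With probability at least $1-Te^{-L}$, we have $|\mu_t(x)-g(x)|\le\beta\sigma_t(x)$ for all $t\le T$ and $x\in D$.*

*Proof.* Fix $t$ and $x$. Put $\sigma=\sigma_t(x)$, $u=\Sigma_t^{-1}\Phi(x)$, and $w_s=u^\top\Phi(x_s)$ for $s<t$. The definition of $\Sigma_t$ gives

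$$\Phi(x)-\sum_sw_s\Phi(x_s)=\rho^2u,\qquad \sigma^2=\rho^2\|u\|^2+\|w\|^2.$$

Since $\mu_t(x)=\sum_sw_sy_s$, we have

$$g(x)-\mu_t(x)=\langle g,h\rangle_k-u^\top S_t,\qquad h=k(x,\cdot)-\sum_sw_sk(x_s,\cdot),\qquad S_t=\sum_{s<t}e_s\Phi(x_s).$$

*The bias.* Expand $\|h\|_k^2$ as a quadratic form in $(1,-w)$. Replacing $k$ by $\tilde k$ turns it into $\|\rho^2u\|^2\le\rho^2\sigma^2$, and changes it by at most $\epsilon(1+\|w\|_1)^2$. By (5) and $\|w\|_1\le\sqrt T\sigma$, we have $1+\|w\|_1\le2H\sigma$. Therefore

$$|\langle g,h\rangle_k|\le B(\rho+2H\sqrt\epsilon)\,\sigma.$$

*The noise.* We have $|u^\top S_t|\le\sigma\|\Sigma_t^{-1/2}S_t\|$. For a fixed vector $a$, integrating out $e_{t-1},\dots,e_1$ in turn gives

$$\mathbb E\exp\Big(a^\top S_t/\rho-\tfrac12\sum_{s<t}(a^\top\Phi(x_s))^2\Big)=1.$$

Average over $a\sim\mathcal N(0,\rho^{-2}I)$ and complete the square:

$$\mathbb E\Big[\det(\Sigma_t/\rho^2)^{-1/2}\exp\big(\|\Sigma_t^{-1/2}S_t\|^2/(2\rho^2)\big)\Big]=1.$$

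By Lemma 1 and Markov's inequality, outside an event of probability $e^{-L}$,

$$\|\Sigma_t^{-1/2}S_t\|\le\rho\sqrt{\Gamma+2L}.\tag{6}$$

This event does not depend on $x$, so a union bound over $t$ finishes the proof. $\square$

### B.3 Thompson sampling: the samples

Write

$$f_t=\mu_t+v\sigma_tZ_t,\qquad Z_t(x)=\xi_t^\top\psi_t(x),\qquad\psi_t(x)=\Sigma_t^{-1/2}\Phi(x)/\sigma_t(x).$$

The vectors $\psi_t(x)$ have unit length and are determined by the past. Theorem 1, (5) and the inequality $\big\|\frac a{\|a\|}-\frac b{\|b\|}\big\|\le\frac{2\|a-b\|}{\|a\|}$ show that $\psi_t$ is $\Lambda$-Lipschitz for $\|\cdot\|_\infty$, with $\Lambda=2H\sqrt{G\bar d}/(\gamma\rho)$. Put

$$N=\lceil2\Lambda\rceil+1,\qquad W=4\sqrt{d\log N+L}.$$

**Lemma 3** (Size of a sample). *With probability at least $1-2Te^{-L}$, we have $|Z_t(x)|\le W$ for all $t\le T$ and $x\in D$.*

*Proof.* Fix $t$ and condition on the past. Take nested partitions of $D$ into cubes of side $N^{-i}$, $i\ge1$. Let $\pi_ix$ be the center of the level-$i$ cube containing $x$. Then

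$$\psi_t(x)=\psi_t(\pi_1x)+\sum_{i\ge2}\big(\psi_t(\pi_ix)-\psi_t(\pi_{i-1}x)\big).$$

The $i$-th term takes at most $N^{id}$ values, each of norm at most $2^{1-i}$. A standard normal satisfies $\mathrm P(|Z|>s)\le e^{-s^2/2}$. So, outside an event of probability $e^{-iL}$, the inner products of all these values with $\xi_t$ are at most $2^{1-i}\sqrt{2i(d\log N+L)}$ in absolute value. Now use $\sum_i2^{1-i}\sqrt{2i}\le4$, $\sum_ie^{-iL}\le2e^{-L}$, and a union bound over $t$. $\square$

Call round $t$ *optimistic* if $Z_t(x^*)\ge1$. Let $O_t$ be the number of optimistic rounds among the first $t$.

**Lemma 4** (Optimistic rounds). *With probability at least $1-Te^{-L}$, we have $O_t\ge t/10-L$ for all $t\le T$.*

*Proof.* Given the past, $Z_t(x^*)$ is standard normal. Rounds are therefore optimistic independently, each with probability $p>0.1586$. Thus $\mathbb Ee^{-O_t}=(1-p(1-e^{-1}))^t\le e^{-t/10}$. Apply Markov's inequality and a union bound. $\square$

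### B.4 Thompson sampling: the matching

*Proof of Theorem 2.* The conclusions of Lemmas 2–4 hold together with probability at least $1-4Te^{-L}=1-\delta$. On this event the argument is deterministic, and it works for any $v\ge\beta$.

Put $c=v(1+W)+2B\sqrt G$. In every round, $|f_t-g|\le c\sigma_t$ on $D$ and $r_t\le c$. In an optimistic round $\tau$, we also have $f_\tau(x^*)\ge\mu_\tau(x^*)+v\sigma_\tau(x^*)\ge g(x^*)$.

*Comparing two rounds.* Let $\tau$ be optimistic and $t\ge\tau$. The selection rule in these two rounds gives

$$g(x^*)\le f_\tau(x^*)\le f_\tau(x_\tau)+\alpha_\tau\le g(x_\tau)+c\sigma_\tau(x_\tau)+\alpha_\tau,$$

$$g(x_\tau)-c\sigma_t(x_\tau)\le f_t(x_\tau)\le f_t(x_t)+\alpha_t\le g(x_t)+c\sigma_t(x_t)+\alpha_t.$$

Add these and use $\sigma_t(x_\tau)\le\sigma_\tau(x_\tau)$. Since $r_t\le c$, the widths may be truncated at $1$:

$$r_t\le b_t+2b_\tau,\qquad b_s:=c\min\{1,\sigma_s(x_s)\}+\alpha_s.\tag{7}$$

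*Matching.* For $t>10L$, let $\tau$ be the $\lceil t/10-L\rceil$-th optimistic round. By Lemma 4, it exists and $\tau\le t$. Each optimistic round is chosen for at most ten values of $t$. Summing (7) gives

$$R_T\le2B\sqrt G\min\{T,10L\}+21\sum_{t\le T}b_t\le2B\sqrt{10\,GTL}+21\big(c\sqrt{2T\Gamma}+2\sqrt T\big).\tag{8}$$

The last step uses Cauchy–Schwarz, $\min\{1,a\}\le2\log(1+a)$, and Lemma 1.

*Orders of magnitude.* If $T\le G$, the theorem follows from $R_T\le2B\sqrt G\,T\le2BG\sqrt T$. Otherwise put $\bar\Gamma=G(\log T)^{\bar d+1}$. By (3) and (4),

$$\Gamma=\mathcal O(\bar\Gamma),\qquad \beta^2=\mathcal O(\bar\Gamma+L)=\mathcal O(\bar\Gamma L/\log T),\qquad W^2=\mathcal O(d\log T+L).$$

For $v=\beta$ we get $c^2=\mathcal O(\bar\Gamma L(d+L))$, so (8) is $\mathcal O\big(\bar\Gamma\sqrt{TL(d+L)}\big)$. Finally, $L(d+L)\le2dL^2$ always, and $L(d+L)\le2L^3$ when $L\ge\sqrt d$. $\square$

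## C Proofs of the Counterexamples

Throughout this appendix, $n=\lceil2\log T\rceil\ge3$.

### C.1 The uninflated sampler

*Proof of Proposition 1.* We show that one very negative observation near the optimum traps the algorithm at $x=1$.

Here $\Phi$ is $1$-Lipschitz and $\tilde k(x,y)=\varphi(|x-y|)$, where $\varphi(s)=\mathbb E\cos(zs)$. Since $\mathbb Ez^2=1$ and $\mathbb Ez^4=3$, on $[0,1]$ we have $\varphi(s)\ge1-s^2/2>0$ and $-\varphi'(s)\ge s-s^3/2\ge s/2$. Hence

$$\varphi(s)-\varphi(s')\ge(s'^2-s^2)/4\qquad(0\le s\le s'\le1).\tag{9}$$

Decompose $\theta_1=\xi_1=Z\Phi(0)+\xi'$ with $\xi'\perp\Phi(0)$. There are $\mathcal O(\log T)$ features. So for some $1\le M=\mathcal O(\sqrt{\log T})$, with probability at least $1/2$,

$$\|\xi'\|\le M,\qquad \|\xi_t\|\le M,\qquad |e_t|\le M\qquad(2\le t\le T).$$

Intersect this event with the independent events $Z\ge100M$ and $e_1\le-100M$. The intersection has probability at least $T^{-C}$, and we work on it.

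By (9), $f_1(0)-f_1(x)\ge25Mx^2-Mx$, so $x_1\le1/4$.

Let $t\ge2$ and suppose $x_2=\dots=x_{t-1}=1$. With $a=\Phi(x_1)$ and $b=\Phi(1)$, we have $\Sigma_t=I+aa^\top+(t-2)bb^\top$ and $a^\top b>0$. The Sherman–Morrison formula gives

$$\Sigma_t^{-1}a=\lambda(a-\zeta b)\quad\text{with }\lambda\ge\tfrac12,\ \zeta\ge0,\qquad\|\Sigma_t^{-1}b\|\le\frac2{t-1}.$$

Consequently $\theta_t=e_1\lambda(a-\zeta b)+\theta'$, where $\|\theta'\|\le1+2(1+M)+M\le6M$. By (9),

$$(a-\zeta b)^\top(\Phi(x)-\Phi(1))\ge\varphi(|x-x_1|)-\varphi(1-x_1)\ge(1-x)/8.$$

Thus $f_t(1)-f_t(x)\ge(100/16-6)M(1-x)>0$ for $x<1$, and $x_t=1$. By induction, every round after the first has regret $1-e^{-1/2}>1/3$. $\square$

### C.2 Many components

*Proof of Proposition 2.* We choose each component too weak to be detected at the sampling scale. By (4), $\sqrt G\le v=\mathcal O(\sqrt G\log T)$. Put $\Delta=v/\sqrt T$ and

$$g(x)=\Delta\sum_je^{-x_j^2/2}=\frac{\Delta G}{\kappa^2}k(x,0),\qquad\theta^*=\frac{\Delta G}{\kappa^2}\Phi(0).$$

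For large $G$ we have $\Delta G\le1$. Hence $\|g\|_k=\|\theta^*\|\le1$ and $|g-\theta^{*\top}\Phi|\le\epsilon\le T^{-1/2}$.

*Centered samples often miss the optimum.* The $j$-th component of $\theta^\top\Phi$ is an exponential sum whose frequencies are the zeros of $\mathrm{He}_n$. Their squares sum to $n(n-1)$. If the component is nonconstant, apply Fact 2 after subtracting the midpoint of its range. This shows that its maximizers and minimizers are at least $h=c_1n^{-5/2}$ apart, for an absolute $c_1\in(0,1]$.

Let $E_j$ be the set of $\theta$ whose $j$-th component has no maximizer in $[0,h)$. Almost every $\theta$ lies in $E_j\cup(-E_j)$. So $E_j$ has mass at least $1/2$ under every nondegenerate centered Gaussian.

*The mean changes this by a constant factor.* Fix $t$ and condition on a past satisfying (6), an event of probability at least $1/2$. We have

$$\Sigma_t(\nu_t-\theta^*)=-\theta^*+\sum_{s<t}\big(g(x_s)-\theta^{*\top}\Phi(x_s)\big)\Phi(x_s)+S_t,$$

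so $\|\Sigma_t^{1/2}(\nu_t-\theta^*)\|\le1+1+v\le3v$. Let $\theta^*_j$ be $\theta^*$ with all blocks except the $j$-th set to zero. Then $\|\Sigma_t^{1/2}\theta_j^*\|^2\le1+T\Delta^2\le4v^2$. The vector $\nu'=\nu_t-\theta^*+\theta^*_j$ therefore has the same $j$-th block as $\nu_t$ and satisfies $\|\Sigma_t^{1/2}\nu'\|\le5v$.

Let $P_0$ and $P'$ be the Gaussians with covariance $v^2\Sigma_t^{-1}$ and means $0$ and $\nu'$. Membership in $E_j$ depends only on the $j$-th block, so $\theta_t\in E_j$ has conditional probability $P'(E_j)$. By Cauchy–Schwarz,

$$\tfrac14\le P_0(E_j)^2\le P'(E_j)\int\Big(\frac{dP_0}{dP'}\Big)^2dP'\le e^{25}P'(E_j).$$

*Summation.* When $\theta_t\in E_j$, coordinate $j$ contributes at least $\Delta h^2/4$ to $r_t$. The variable $X=R_T/(TG\Delta)\in[0,1]$ thus has $\mathbb EX\ge2c_2n^{-5}$ for an absolute $c_2>0$. It follows that $\mathrm P(X\ge c_2n^{-5})\ge c_2n^{-5}$, which exceeds $\delta$ for large $G$. Since $TG\Delta=Gv\sqrt T\ge G^{3/2}\sqrt T$, the claim follows. $\square$
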